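# A short proof of the functional oracle property of the ALASSO in high dimensions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Adaptive LASSO; Asymptotic uniform linearity; Oracle property; Residual empirical process; Symmetrization

**Abstract.** Chatterjee, Gupta and Lahiri (2015) gave a uniform linear expansion of the residual empirical process of the adaptive LASSO and deduced a functional oracle property. This paper gives a short, self-contained proof of both results. One elementary maximal inequality controls both the variable selection and the remainder of the expansion. The only limit theory quoted is Lindeberg's theorem, Donsker's theorem and the usual criterion for weak convergence. Several of the original hypotheses are not needed, and four moments suffice for any polynomial number of covariates. We also correct a sign in the expansion and show that continuity of the error density, which the original proof uses tacitly, is necessary.

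## 1. Introduction

Let the observations follow the linear model

$$y_i=\mathbf x_i'\boldsymbol\beta+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with nonrandom $\mathbf x_i=(x_{i,1},\dots,x_{i,p})'$ and iid centered errors having distribution function $F$. The dimension $p$ may be far larger than $n$, but only $p_0$ coefficients are nonzero, $1\le p_0<p$, and we list these first. Given a preliminary estimator $\widetilde{\boldsymbol\beta}$, the adaptive LASSO (ALASSO) of Zou (2006) is

$$\widehat{\boldsymbol\beta}\in\operatorname*{argmin}_{\mathbf u\in\mathbb R^p}\ \sum_{i=1}^n(y_i-\mathbf x_i'\mathbf u)^2+\lambda_n\sum_{j=1}^p\frac{|u_j|}{|\widetilde\beta_j|^{\gamma}},\qquad \lambda_n>0. \tag{1.2}$$

Chatterjee, Gupta and Lahiri (2015), cited below as [CGL15], studied the empirical distribution function (edf) of the residuals from this fit. Their Theorem 1 is an asymptotic uniform linearity (AUL) expansion of that edf. Their Theorem 2, the *functional oracle property*, says that the ALASSO finds the true model and that its residual empirical process has the same Gaussian limit as that of ordinary least squares (OLS) in the true model.

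The proof in [CGL15] bounds the noise by the Fuk–Nagaev inequality, localizes the minimizer through two lower bounds on the criterion, solves for the nonzero coordinates and estimates their bias. It then takes the uniform expansion from Theorem 1 of Chen and Lockhart (2001).

The proof given here includes the uniform expansion. It rests on two observations.

1. The first-order conditions of (1.2), projected on the span of the relevant covariates and on its orthogonal complement, show that the ALASSO and oracle residual vectors are at Euclidean distance $o_P(1)$.
2. As the argument of the edf and the relevant coefficients vary, the changes in the $n$ indicators form at most $(n+1)^{p_0+2}$ patterns. In the range that matters, the expected number of changes is only $O(\sqrt{np_0})$. A maximal inequality for finitely many vectors therefore bounds the remainder.

The same inequality supplies the noise bound needed in the first step. The proofs of the two theorems use no truncation, grid, bracketing or chaining, and they require neither the signs nor the uniqueness of the minimizer.

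We close with the related literature and the sources of our tools. The oracle property originates with Fan and Li (2001). Expansions of residual edfs are due to Koul (1969, 2002) in fixed dimension, and to Portnoy (1986), Mammen (1996) and Chen and Lockhart (2001) in growing dimension. Bücher et al. (2014) treat the failure of uniform convergence for discontinuous error densities in fixed dimension. Selection consistency is often proved by constructing a candidate solution and verifying its optimality (Huang et al., 2008; Wainwright, 2009; Zhou et al., 2009). We instead adapt the projection argument used for the irrepresentable condition in Bühlmann and van de Geer (2011, Chapter 7).

The maximal inequality is also known. Its first part is the symmetrization argument behind Nemirovski-type inequalities (cf. Dümbgen et al., 2010), and for bounds like its second part see Baraud (2016). The pattern count is Schläfli's classical recursion (cf. Cover, 1965). We prove both tools in full. Our contribution is the reduction of the theorems to them.

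Section 2 gives the notation and conditions, Section 3 the results, and Section 4 some closing remarks. All proofs are in Section 5.

## 2. Background and conditions

### 2.1. Notation and conventions

The design, $\boldsymbol\beta$, $p$ and $p_0$ may depend on $n$, while $F$ and $\gamma$ do not. We write $b_n\ll c_n$ for $b_n/c_n\to0$, and $\|\cdot\|$ for the Euclidean norm. In (1.2) any measurable minimizer may be used. If $\widetilde\beta_j=0$, then $\widehat\beta_j=0$, with the convention $\infty\cdot0=0$. Put

$$I_n=\{1,\dots,p_0\},\qquad \widehat I_n=\{j:\widehat\beta_j\ne0\},\qquad \kappa_n=\min_{j\le p_0}|\beta_j|.$$

Let $X$ be the design matrix, with columns $X_1,\dots,X_p$, and let $\bar{\mathbf x}_n=n^{-1}\sum_i\mathbf x_i$. A superscript $(1)$ selects the first $p_0$ coordinates. Split $n^{-1}X'X$ accordingly into blocks $C_{11},C_{12},C_{21},C_{22}$. As in [CGL15], the $p_0\times p_0$ block $C_{11}$ is invertible. Its smallest eigenvalue is denoted by $\eta_n$.

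Let $H$ be the orthogonal projection on $V=\operatorname{span}(X_1,\dots,X_{p_0})$, and let

$$h_n=\max_i H_{ii}=n^{-1}\max_i\mathbf x_i^{(1)\prime}C_{11}^{-1}\mathbf x_i^{(1)}.$$

The ALASSO residual vector is

$$\mathbf e=\mathbf y-X\widehat{\boldsymbol\beta}=\boldsymbol\epsilon-\boldsymbol\Delta,\qquad\text{where }\boldsymbol\Delta=X(\widehat{\boldsymbol\beta}-\boldsymbol\beta).$$

The oracle OLS residual vector is $\boldsymbol\epsilon-H\boldsymbol\epsilon$. Write $F_n$, $\widehat F_n$ and $\widehat F_n^{\rm OR}$ for the edfs of the coordinates of $\boldsymbol\epsilon$, $\mathbf e$ and $\boldsymbol\epsilon-H\boldsymbol\epsilon$, respectively.

### 2.2. Conditions

These are the hypotheses of [CGL15], with their numbering.

**(C.1)** For some $\delta\in(0,1)$ and all large $n$, $(\mathbf u'C_{12}\mathbf v)^2\le\delta^2(\mathbf u'C_{11}\mathbf u)(\mathbf v'C_{22}\mathbf v)$ for all $\mathbf u,\mathbf v$.

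**(C.2)** $\max_j|\beta_j|=O(1)$ and $p_0\log n\ll n\eta_n^2\kappa_n^2$.

**(C.3)**
- (i) $p=O(n^\nu)$, where $\nu\ge1$ is an integer.
- (ii) $nh_n=O(1)$ and $\bar{\mathbf x}_n^{(1)\prime}C_{11}^{-1}\bar{\mathbf x}_n^{(1)}\to c_\infty^2\in[0,\infty)$.
- (iii) $\max_j n^{-1}\sum_i|x_{i,j}|^{2\nu+2}=O(1)$.

**(C.4)**
- (i) $\gamma\ge1$, $\lambda_np_0\ll n\eta_n\kappa_n^{1+\gamma}$ and $\lambda_n^2p_0\ll n\eta_n\kappa_n^{2\gamma}$.
- (ii) $p_0^3\log p_0=o(n)$.

**(C.5)**
- (i) $E\epsilon_1=0$, $E\epsilon_1^2=\sigma^2>0$ and $E|\epsilon_1|^{2\nu+2}<\infty$.
- (ii) The support of $F$ is an interval with endpoints $-\infty\le c<d\le\infty$, on which $F$ increases strictly. There is a density $f$, differentiable on $(c,d)$, with $f\le M_f$ and $|Df|\le M_f$ there.

**(C.6)** For some positive $a_n\to0$ with $\sqrt n\,a_n\to\infty$,
- (i) $P(\max_j|\widetilde\beta_j-\beta_j|>a_n)\to0$;
- (ii) $\kappa_n\gg a_n$ and $\lambda_na_n^{-\gamma}\gg n\sqrt{p_0}\,\kappa_n$.

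Three comments are in order. First, our proof does not use (C.1), the bound on $\max_j|\beta_j|$, or the first bound on $\lambda_n$ in (C.4)(i). It needs (C.3)(iii) and (C.5)(i) only with the exponent $4$, whatever the value of $\nu$.

Second, $p_0=\operatorname{tr}H\le nh_n$, so (C.3)(ii) forces $p_0$ to be bounded. The proof uses only the much weaker consequences

$$p_0^3\log^2n=o(n)\qquad\text{and}\qquad h_n\to0. \tag{2.1}$$

Third, set $f=0$ outside $(c,d)$, including at $\pm\infty$. Read literally, (C.5)(ii) lets $f$ jump at a finite endpoint. The proof of Theorem 2 in [CGL15] uses continuity of the limiting sample paths, and we make the corresponding assumption on $f$ explicit. Proposition 3.1 shows that this excludes only cases in which both theorems are false.

## 3. Main results

### 3.1. Asymptotic uniform linearity in high dimensions

For $0\le t\le1$, let

$$\widehat Z_n(t)=n^{-1/2}\sum_{i=1}^n[\mathbb 1(F(e_i)\le t)-t],\qquad Z_n(t)=n^{-1/2}\sum_{i=1}^n[\mathbb 1(F(\epsilon_i)\le t)-t].$$

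Put $J(t)=f(F^{-1}(t))$ on $(0,1)$ and $J(0)=J(1)=0$.

**Theorem 1.** *If (C.1)–(C.6) hold and $f$ is continuous on $\mathbb R$, then*

$$\sup_{0\le t\le1}\Big|\widehat Z_n(t)-Z_n(t)-J(t)\sqrt n\,\bar{\mathbf x}_n'(\widehat{\boldsymbol\beta}-\boldsymbol\beta)\Big|=o_P(1). \tag{3.1}$$

In [CGL15] the linear term is printed with the opposite sign. The sign in (3.1) comes from the equivalence of $e_i\le x$ and $\epsilon_i\le x+\Delta_i$, and it agrees with their covariance formula, reproduced in (3.2) below. Our proof shows that $\sqrt n\,\bar{\mathbf x}_n'(\widehat{\boldsymbol\beta}-\boldsymbol\beta)$ is asymptotically $N(0,\sigma^2c_\infty^2)$, so the printed sign is valid only when $c_\infty=0$.

### 3.2. Functional oracle property of the ALASSO

Let $\mathcal Z_n=\sqrt n(\widehat F_n-F)$ and $\mathcal Z_n^{\rm OR}=\sqrt n(\widehat F_n^{\rm OR}-F)$. We regard them as elements of $L^\infty([-\infty,\infty])$, the bounded functions with the supremum norm $\|\cdot\|_\infty$. Let $\mathcal Z_\infty$ be the tight centered Gaussian process with covariance

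$$\begin{aligned}\tau(x,y)={}&F(x\wedge y)-F(x)F(y)+c_\infty^2\sigma^2f(x)f(y)\\&+c_\infty^2\big[f(y)E\epsilon_1\mathbb 1(\epsilon_1\le x)+f(x)E\epsilon_1\mathbb 1(\epsilon_1\le y)\big].\end{aligned} \tag{3.2}$$

**Theorem 2** (Functional oracle property). *Under the hypotheses of Theorem 1,*

$$P(\widehat I_n=I_n)\to1,\qquad \|\mathcal Z_n-\mathcal Z_n^{\rm OR}\|_\infty=o_P(1), \tag{3.3}$$

*and $\mathcal Z_n$ converges weakly to $\mathcal Z_\infty$ in $L^\infty([-\infty,\infty])$.*

Thus the two residual processes are uniformly close on the same sample, in addition to sharing a limit.

### 3.3. Scope of the conditions

The next two results are complements and play no part in the proofs of the theorems. The first settles the cases allowed by (C.1)–(C.6) in which $f$ is discontinuous.

**Proposition 3.1.** *Suppose that (C.1)–(C.6) hold and $f$ jumps at a finite endpoint of its support. Then (3.1) fails with either sign, and $\mathcal Z_n$ does not converge weakly to $\mathcal Z_\infty$ in $L^\infty([-\infty,\infty])$. However, (3.3) still holds. So do the expansion and the weak convergence when $x=F^{-1}(t)$ is restricted to a set at positive distance from the jumps.*

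Condition (C.4)(ii) indicates that [CGL15] meant to allow $p_0\to\infty$. The proof of the theorems already does so under (2.1). A short chaining argument removes the logarithm and covers more than the whole range in (C.4)(ii).

**Proposition 3.2.** *Theorems 1 and 2 remain true if $nh_n=O(1)$ is weakened to $h_n\to0$ and (C.4)(ii) is weakened to $p_0^3=o(n)$.*

For comparison, Chen and Lockhart (2001) assume $p_0^3\log^2p_0=o(n)$ for least squares with $p_0$ parameters.

## 4. Conclusion

The penalty enters the argument only through Lemma 2 below, which says that the true model is selected and that the fitted values are within $o_P(1)$ of the oracle fit. Everything after that lemma concerns iid errors shifted by a vector from the subspace $V$. The proof therefore gives the AUL and functional oracle properties for any estimator satisfying the conclusion of Lemma 2.

## 5. Proofs

Throughout, $n$ is large and $K$ denotes a constant, independent of $n$, that may change from line to line.

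**Lemma 1.** *Let $\xi_i(\theta)$ be an integrable function of $\epsilon_i$, for $1\le i\le n$ and $\theta$ in a countable set. Suppose that, for each value of $\boldsymbol\epsilon$, the vector $\boldsymbol\xi(\theta)=(\xi_i(\theta))_{i\le n}$ takes at most $N$ values as $\theta$ varies. Put*

$$L=\log(2N),\qquad W=\sup_\theta\Big|\sum_i[\xi_i(\theta)-E\xi_i(\theta)]\Big|,\qquad Q=E\sup_\theta\|\boldsymbol\xi(\theta)\|^2.$$

*(a) $EW\le\sqrt{8LQ}$.*

*(b) If $\xi_i(\theta)\in\{-1,0,1\}$ and $\sum_iE|\xi_i(\theta)|\le v$ for all $\theta$, then $EW\le4\sqrt{Lv}+8L$.*

**Proof.** Let $\boldsymbol\zeta$ be a vector of independent fair signs, independent of everything else. For $N$ fixed vectors $\mathbf a$ of norm at most $\rho$, and $t>0$, Jensen's inequality gives

$$\exp\big(tE\max_{\mathbf a}|\boldsymbol\zeta'\mathbf a|\big)\le2\sum_{\mathbf a}\prod_i\cosh(ta_i)\le 2Ne^{t^2\rho^2/2}.$$

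Optimizing in $t$ yields $E\max_{\mathbf a}|\boldsymbol\zeta'\mathbf a|\le\rho\sqrt{2L}$. If $\boldsymbol\xi^*$ is an independent copy of $\boldsymbol\xi$, Jensen's inequality and symmetry give

$$EW\le E\sup_\theta|\boldsymbol\zeta'(\boldsymbol\xi(\theta)-\boldsymbol\xi^*(\theta))|\le2E\sup_\theta|\boldsymbol\zeta'\boldsymbol\xi(\theta)|.$$

Conditioning on $\boldsymbol\epsilon$ bounds the right side by $2\sqrt{2L}\,E\sup_\theta\|\boldsymbol\xi(\theta)\|\le\sqrt{8LQ}$. This proves (a).

In case (b), $Q=E\sup_\theta\sum_i|\xi_i(\theta)|\le n$. Part (a), applied to the variables $|\xi_i(\theta)|$, gives

$$Q\le v+\sqrt{8LQ}\le v+Q/2+4L.$$

Hence $Q\le2v+8L$, and substituting this in (a) proves (b). ∎

**Lemma 2.** *Under (C.1)–(C.6), $P(\widehat I_n=I_n)\to1$ and $\|\boldsymbol\Delta-H\boldsymbol\epsilon\|=o_P(1)$. In particular, $P(\boldsymbol\Delta\in V)\to1$ and $\|\boldsymbol\Delta\|=O_P(\sqrt{p_0})$.*

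**Proof.** By (C.3)(iii), $\max_j\|X_j\|\le K\sqrt n$, and so $\eta_n\le K$. Also $E\|H\boldsymbol\epsilon\|^2=\sigma^2p_0$. Apply Lemma 1(a) to $\xi_i(j)=x_{i,j}\epsilon_i$, with $N=p$. The Cauchy–Schwarz inequality gives

$$Q\le\max_j\Big(\sum_ix_{i,j}^4\Big)^{1/2}(nE\epsilon_1^4)^{1/2}\le Kn,$$

so that

$$\max_j|X_j'\boldsymbol\epsilon|=O_P(\sqrt{n\log n}). \tag{5.1}$$

Put $w_j=\lambda_n|\widetilde\beta_j|^{-\gamma}/2$. Minimality of (1.2) in the $j$th coordinate gives

$$|X_j'\mathbf e|\le w_j,\qquad \widehat\beta_jX_j'\mathbf e=w_j|\widehat\beta_j|. \tag{5.2}$$

By (C.6), with probability tending to one,

$$\max_{j\le p_0}w_j\le K\lambda_n\kappa_n^{-\gamma},\qquad \min_{j>p_0}w_j\ge\tfrac12\lambda_na_n^{-\gamma}\gg n\sqrt{p_0}\,\kappa_n\gg\sqrt{np_0\log n}. \tag{5.3}$$

The last relation holds because (C.2) and $\eta_n\le K$ imply $n\kappa_n^2\gg\log n$. On this event, (5.2) and (C.4)(i) give

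$$\|H\mathbf e\|^2\le\frac1{n\eta_n}\sum_{j\le p_0}(X_j'\mathbf e)^2\le\frac{K\lambda_n^2p_0}{n\eta_n\kappa_n^{2\gamma}}\to0. \tag{5.4}$$

Let $\mathbf z=\sum_{j>p_0}\widehat\beta_jX_j$ and $\mathbf r=\boldsymbol\epsilon-H\boldsymbol\epsilon+H\mathbf e$. Since $\mathbf e-(\boldsymbol\epsilon-\mathbf z)\in V$, we have $\mathbf e=\mathbf r-(I-H)\mathbf z$. Summing the equalities in (5.2) therefore yields

$$\sum_{j>p_0}w_j|\widehat\beta_j|=\mathbf z'\mathbf e=\mathbf z'\mathbf r-\|(I-H)\mathbf z\|^2\le\max_j|X_j'\mathbf r|\sum_{j>p_0}|\widehat\beta_j|. \tag{5.5}$$

By (5.1) and (5.4),

$$\max_j|X_j'\mathbf r|\le\max_j|X_j'\boldsymbol\epsilon|+K\sqrt n\,(\|H\boldsymbol\epsilon\|+\|H\mathbf e\|)=O_P(\sqrt{np_0\log n}).$$

Thus, with probability tending to one, (5.3) and (5.5) force $\widehat\beta_j=0$ for every $j>p_0$. In that case $\mathbf e=\mathbf r$, that is, $\boldsymbol\Delta-H\boldsymbol\epsilon=-H\mathbf e$, and (5.4) gives the second assertion. On the same event, by (C.2) and $\eta_n\le K$,

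$$\|\widehat{\boldsymbol\beta}^{(1)}-\boldsymbol\beta^{(1)}\|^2\le\frac{\|\boldsymbol\Delta\|^2}{n\eta_n}=O_P\Big(\frac{p_0}{n\eta_n}\Big)=o_P(\kappa_n^2).$$

Hence $\widehat\beta_1,\dots,\widehat\beta_{p_0}$ are all nonzero with probability tending to one. ∎

For $x\in\mathbb R$, $\mathbf u\in\mathbb R^n$ and $R>0$, define $B_R=\{\mathbf u\in V:\|\mathbf u\|\le R\}$ and

$$S(x,\mathbf u)=\sum_{i=1}^n\big[\mathbb 1(\epsilon_i\le x+u_i)-\mathbb 1(\epsilon_i\le x)-F(x+u_i)+F(x)\big].$$

**Lemma 3.** *With $K$ depending only on $M_f$,*

$$E\sup_{x\in\mathbb R,\ \mathbf u\in B_R}|S(x,\mathbf u)|\le K\big[(R\sqrt n\,p_0\log n)^{1/2}+p_0\log n\big].$$

**Proof.** We first show that $n$ affine functions $g_1,\dots,g_n$ on a $k$-dimensional affine space produce at most $(n+1)^k$ patterns $(\mathbb 1(g_i\ge0))_{i\le n}$. This is clear if $n=0$ or $k=0$. Each pattern of $g_1,\dots,g_{n-1}$ occurs on a convex set. The function $g_n$ can split that set only if $\{g_n=0\}$ is a hyperplane meeting it, in which case the pattern also occurs on the hyperplane. By induction, the number of patterns is at most $n^k+n^{k-1}\le(n+1)^k$.

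Apply this to $x+u_i-\epsilon_i$ on $\mathbb R\times V$, and to $x-\epsilon_i$ on $\mathbb R$. It follows that the vector with coordinates

$$\xi_i(x,\mathbf u)=\mathbb 1(\epsilon_i\le x+u_i)-\mathbb 1(\epsilon_i\le x)$$

takes at most $N=(n+1)^{p_0+2}$ values. Moreover, for $\mathbf u\in B_R$,

$$\sum_iE|\xi_i(x,\mathbf u)|=\sum_i|F(x+u_i)-F(x)|\le M_f\sqrt n\,R.$$

The supremum may be restricted to rational $x$ and a countable dense subset of $B_R$: take $\mathbf u_k\to\mathbf u$ and $x_k\to x$ with $x_k\ge x+\|\mathbf u_k-\mathbf u\|$, and use right continuity. Lemma 1(b) now gives the bound. ∎

**Proof of Theorem 1.** Take $R=A\sqrt{p_0}$ with $A$ fixed. By (2.1), the bound in Lemma 3 is $o(\sqrt n)$. By Lemma 2, $\limsup_nP(\boldsymbol\Delta\notin B_R)\to0$ as $A\to\infty$. Markov's inequality therefore gives $\sup_x|S(x,\boldsymbol\Delta)|=o_P(\sqrt n)$. Equivalently, uniformly in $x$,

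$$\mathcal Z_n(x)=\sqrt n[F_n(x)-F(x)]+G_n(x)+o_P(1), \tag{5.6}$$

where $G_n(x)=n^{-1/2}\sum_i[F(x+\Delta_i)-F(x)]$.

Since $f$ is continuous, (C.5)(ii) makes it Lipschitz on $\mathbb R$. Thus

$$|F(x+s)-F(x)-sf(x)|\le Ks^2\qquad\text{for all }x,s. \tag{5.7}$$

As $\|\boldsymbol\Delta\|^2/\sqrt n=O_P(p_0/\sqrt n)=o_P(1)$, we obtain, uniformly in $x$,

$$\mathcal Z_n(x)=\sqrt n[F_n(x)-F(x)]+f(x)\,n^{-1/2}\sum_i\Delta_i+o_P(1). \tag{5.8}$$

Here $n^{-1/2}\sum_i\Delta_i=\sqrt n\,\bar{\mathbf x}_n'(\widehat{\boldsymbol\beta}-\boldsymbol\beta)$. For $0<t<1$, the inequality $F(y)\le t$ is equivalent to $y\le F^{-1}(t)$, so substituting $x=F^{-1}(t)$ proves (3.1) on $(0,1)$. All terms in (3.1) vanish at $t=1$. They are right continuous at $t=0$, because a Lipschitz density tends to zero at the ends of its support. Hence the endpoints do not increase the supremum. ∎

**Proof of Theorem 2.** Selection consistency is part of Lemma 2. The derivation of (5.6) applies equally to $\mathcal Z_n^{\rm OR}$, with $H\boldsymbol\epsilon$ in place of $\boldsymbol\Delta$. Subtracting the two expansions gives

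$$\|\mathcal Z_n-\mathcal Z_n^{\rm OR}\|_\infty\le M_f\|\boldsymbol\Delta-H\boldsymbol\epsilon\|+o_P(1)=o_P(1).$$

Let $\mathbf m=H\mathbf 1$, where $\mathbf 1=(1,\dots,1)'$. Since $n^{-1/2}|\mathbf 1'\boldsymbol\Delta-\mathbf m'\boldsymbol\epsilon|\le\|\boldsymbol\Delta-H\boldsymbol\epsilon\|$, expansion (5.8) becomes

$$\mathcal Z_n(x)=n^{-1/2}\sum_i\big[\mathbb 1(\epsilon_i\le x)-F(x)+f(x)m_i\epsilon_i\big]+o_P(1), \tag{5.9}$$

uniformly in $x$. Because $H$ is an orthogonal projection,

$$\frac1n\sum_im_i=\frac1n\sum_im_i^2=\bar{\mathbf x}_n^{(1)\prime}C_{11}^{-1}\bar{\mathbf x}_n^{(1)}\to c_\infty^2,\qquad \max_i\frac{|m_i|}{\sqrt n}\le\sqrt{h_n}\to0.$$

The covariance of the leading term in (5.9) therefore tends to (3.2). Its summands are independent, centered and bounded by $Kb_i(1+|\epsilon_i|)$, where $b_i=(1+|m_i|)/\sqrt n$. As $\sum_ib_i^2\le4$ and $\max_ib_i\to0$, Lindeberg's condition holds. So the finite-dimensional distributions converge to those of $\mathcal Z_\infty$.

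By Donsker's theorem, $\sqrt n(F_n-F)$ is asymptotically tight in the supremum norm. So is $f(\cdot)\,n^{-1/2}\mathbf m'\boldsymbol\epsilon$, a fixed bounded function times a variable of bounded variance. Hence $\mathcal Z_n$ is asymptotically tight. Asymptotic tightness and finite-dimensional convergence together imply weak convergence (van der Vaart and Wellner, 1996, Theorem 1.5.4). ∎

This completes the proof of the main results. It remains to prove the two complements.

**Proof of Proposition 3.1.** Continuity of $f$ was not used for (5.6) or (3.3). If $x$ is at distance at least $\rho>0$ from the jumps, (5.7) holds as before for $|s|<\rho$. For $|s|\ge\rho$, its left side is at most $M_f|s|\le M_fs^2/\rho$. The preceding proofs thus give the positive assertions.

For the negative ones, suppose that $c$ is finite and $f(c+)>0$. The case of $d$ is symmetric. Let $T_n^{\pm}=n^{-1/2}\sum_i((H\boldsymbol\epsilon)_i)_\pm$, where $s_\pm=\max(\pm s,0)$. Since $F(c+s)=f(c+)s_++O(s^2)$, Lemma 2 gives

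$$G_n(c)=f(c+)T_n^++o_P(1),\qquad n^{-1/2}\sum_i\Delta_i=T_n^+-T_n^-+o_P(1).$$

The function $G_n$ is continuous. Comparing (3.1) with (5.6) and letting $x\downarrow c$ would therefore give $T_n^-=o_P(1)$. With the opposite sign it would give $2T_n^+-T_n^-=o_P(1)$. Weak convergence to $\mathcal Z_\infty$, which vanishes on $(-\infty,c)$, would give $\sup_{x<c}|G_n(x)|=o_P(1)$ and hence $T_n^+=o_P(1)$.

Now $ET_n^+=ET_n^-$, and $T_n^\pm\le\|H\boldsymbol\epsilon\|$ is bounded in $L^2$ because $p_0\le nh_n=O(1)$. By uniform integrability, each of the three conclusions implies $E(T_n^++T_n^-)\to0$. Take a nonrandom unit vector $\mathbf q\in V$. Then $|q_i|\le\sqrt{h_n}\le K/\sqrt n$, so

$$|\mathbf q'\boldsymbol\epsilon|=|\mathbf q'H\boldsymbol\epsilon|\le K(T_n^++T_n^-)=o_P(1).$$

This is a contradiction, since $\mathbf q'\boldsymbol\epsilon$ is asymptotically $N(0,\sigma^2)$ by Lindeberg's theorem. ∎

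**Proof of Proposition 3.2.** The proof of Lemma 2 uses neither (C.3)(ii) nor (C.4)(ii). The logarithm in (2.1) was needed only to make the bound in Lemma 3 of order $o(\sqrt n)$, so it suffices to sharpen that bound.

Let $\ell=\lceil\log n\rceil$. For $1\le k<\ell$, choose a maximal $2^{-k}R$-separated subset of $B_R$. By comparison of volumes it has at most $2^{(k+2)p_0}$ points. Let $\pi_k\mathbf u$ be a point of this set nearest to $\mathbf u$, and put $\pi_0\mathbf u=\mathbf 0$ and $\pi_\ell\mathbf u=\mathbf u$. On the countable index set used in Lemma 3, write

$$S(x,\mathbf u)=\sum_{k=1}^{\ell}\big[S(x,\pi_k\mathbf u)-S(x,\pi_{k-1}\mathbf u)\big].$$

The $k$th term is a centered sum of differences of indicators, and Lemma 1(b) applies to it with $v=3M_f\sqrt n\,R\,2^{-k}$.

For $k<\ell$, each pair $(\pi_k\mathbf u,\pi_{k-1}\mathbf u)$ gives at most $2n+1$ patterns as $x$ varies, so $N\le(2n+1)4^{(k+2)p_0}$. For $k=\ell$, the count in Lemma 3 gives $N\le(n+1)^{2p_0+2}$. In both cases $L\le Kk(p_0+\log n)$. Summing over $k$,

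$$E\sup_{x\in\mathbb R,\ \mathbf u\in B_R}|S(x,\mathbf u)|\le K\Big[\big(R\sqrt n\,(p_0+\log n)\big)^{1/2}+(p_0+\log n)\log^2n\Big].$$

For $R=A\sqrt{p_0}$, this is $o(\sqrt n)$ whenever $p_0^3=o(n)$. ∎

## References

Baraud, Y., 2016. Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class. Electron. J. Stat. 10, 1709–1728.

Bücher, A., Segers, J., Volgushev, S., 2014. When uniform weak convergence fails: empirical processes for dependence functions and residuals via epi- and hypographs. Ann. Statist. 42, 1598–1634.

Bühlmann, P., van de Geer, S., 2011. Statistics for High-Dimensional Data. Springer, Heidelberg.

Chatterjee, A., Gupta, S., Lahiri, S.N., 2015. On the residual empirical process based on the ALASSO in high dimensions and its functional oracle property. J. Econometrics 186, 317–324.

Chen, G., Lockhart, R.A., 2001. Weak convergence of the empirical process of residuals in linear models with many parameters. Ann. Statist. 29, 748–762.

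Cover, T.M., 1965. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electron. Comput. EC-14, 326–334.

Dümbgen, L., van de Geer, S.A., Veraar, M.C., Wellner, J.A., 2010. Nemirovski's inequalities revisited. Amer. Math. Monthly 117, 138–160.

Fan, J., Li, R., 2001. Variable selection via nonconcave penalized likelihood and its oracle properties. J. Amer. Statist. Assoc. 96, 1348–1360.

Huang, J., Ma, S., Zhang, C.-H., 2008. Adaptive Lasso for sparse high-dimensional regression models. Statist. Sinica 18, 1603–1618.

Koul, H.L., 1969. Asymptotic behavior of Wilcoxon type confidence regions in multiple linear regression. Ann. Math. Statist. 40, 1950–1979.

Koul, H.L., 2002. Weighted Empirical Processes in Dynamic Nonlinear Models. Springer, New York.

Mammen, E., 1996. Empirical process of residuals for high-dimensional linear models. Ann. Statist. 24, 307–335.

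Portnoy, S., 1986. Asymptotic behavior of the empiric distribution of M-estimated residuals from a regression model with many parameters. Ann. Statist. 14, 1152–1170.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer, New York.

Wainwright, M.J., 2009. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Trans. Inform. Theory 55, 2183–2202.

Zhou, S., van de Geer, S., Bühlmann, P., 2009. Adaptive Lasso for high dimensional regression and Gaussian graphical modeling. arXiv:0903.2515.

Zou, H., 2006. The adaptive lasso and its oracle properties. J. Amer. Statist. Assoc. 101, 1418–1429.
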